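# Power-Delay Tradeoff for a User Walking Among Randomly Placed Wi-Fi Hotspots

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator can save power by holding a user's traffic until the user reaches Wi-Fi. The standard power-delay laws assume i.i.d. or finite-state Markov randomness, but hotspots stay in place and a wandering user keeps returning to the same ones. We determine the resulting tradeoff for one user with bounded rates who performs a simple random walk on $\mathbb Z^d$, $d\in\{1,2\}$, with i.i.d. location types. The operator knows the map and predicts $W$ frames. Performance is averaged over time and over maps. Let $\varepsilon$ be the excess power and $\ell=\log(1/\varepsilon)$.

If the service rate responds linearly to a price and the mean net service varies with location, the minimum backlog is $\Theta(\varepsilon^{-3/2})$ for $d=1$ and $\Theta(\ell/\sqrt\varepsilon)$ for $d=2$, whatever the value of $W$. If instead the rate jumps across the load and some locations drain the queue, the minimum backlog without prediction is asymptotic to $\ell(d\log\ell/\chi)^{2/d}$, for a variational constant $\chi$. Prediction then removes this backlog in two stages, with two sharp window thresholds. Between them the backlog is a power of $\ell$ whose exponent varies continuously. In this second regime, queue-threshold policies need a backlog of order $\ell^{1+2/d}$. This lower bound covers ENSRA, and also its predictive variants when $\theta$ is bounded and $W=o(\ell^{1+2/d})$.

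## I. Introduction

Delayed offloading trades waiting time for energy. Yu, Cheung, Huang, and Huang [1] studied this trade in a network where each location has its own set of Wi-Fi networks. Their algorithm ENSRA achieves excess power $O(1/V)$ with backlog $O(V)$, and their algorithms P-ENSRA and GP-ENSRA also use a prediction window. Their theorems assume i.i.d. randomness. Their simulations place the hotspots at random and move the users by a Markov chain.

We ask what the tradeoff is in that second setting when the region is large. *How much delay does the random placement itself cause, and how far ahead must the operator predict to remove it?*

Two difficulties arise. First, the user revisits locations, so the service opportunities have long memory. Second, a random map contains arbitrarily large pockets of good coverage. In such a pocket the queue runs empty and cheap capacity is lost. The operator must hold a reserve of traffic for these pockets, and the right reserve depends on where the user is.

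Table I summarizes the answers. Section III defines the two regimes. The normalized window $w$ and the constant $\chi$ are defined in Section V.

**Table I. Minimum mean backlog for one user as $\varepsilon\to0$**

| Regime and policies | Road ($d=1$) | Plane ($d=2$) |
|---|---|---|
| Smooth, any $W$ | $\Theta(\varepsilon^{-3/2})$ | $\Theta(\ell/\sqrt\varepsilon)$ |
| Polyhedral, $w<1$ | $\sim(1-w)\ell(\log\ell)^2/\chi^2$ | $\sim2(1-w)\ell\log\ell/\chi$ |
| Polyhedral, intermediate $w$ | $\ell^{2-\sqrt w+o(1)}$, $1\le w\le4$ | $\ell^{3-2w+o(1)}$, $1\le w\le\frac32$ |
| Polyhedral, larger $w$ | $O(1)$ | $O(1)$ |
| Polyhedral, thresholds of tolerance $o(\ell^{1+2/d})$ | $\sim4\ell^3/(27\chi^2)$ | $\sim\ell^2/(4\chi)$ |

Our contributions for this model are as follows.

- *Failure of the square-root law.* In the smooth regime we find the optimal order for every window. On a road, even perfect prediction cannot achieve $[O(1/V),O(V)]$.
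- *Two prediction thresholds.* In the polyhedral regime we find the exact leading backlog and both critical windows. Their ratio is $4$ on a road and $3/2$ in the plane, regardless of the other parameters.
- *The value of the map.* In the polyhedral regime, a reserve computed from the map, with no prediction, beats every fixed queue threshold by a factor $\ell^{2/d-o(1)}$.

The square-root law is due to Berry and Gallager [2]. Neely [3] extended it to many users and obtained logarithmic delay for piecewise linear costs. Huang and Neely [4], [5] treated smooth and polyhedral dual functions, fixed place-holder reserves, and finite Markov dynamics. Spencer, Sudan, and Xu [6] showed that a logarithmic window can make the delay bounded in admission control, and Xu [7] showed that this order is necessary. Bray [8] obtained a related result for a loss network. The exchange of advance information for stock is also known in inventory theory [9]. None of these models has a fixed random environment on an unbounded region. Location-dependent offloading policies appear in [10], for a single file with a deadline.

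Our service process is a random walk in random scenery, whose fluctuations were found in [11], [12]. Asselah and Castell [13] proved quenched and annealed large deviation principles for its Brownian analogue, and Gantert, König, and Shi [14] treated annealed deviations of the walk. The underlying picture of rare traps comes from Donsker and Varadhan [15] and Sznitman [16]. Lemmas 6 and 7 adapt those ideas, and the function $I_F$ below is taken from [13], [14]. To our knowledge, the optimization over scheduling policies and the resulting tradeoffs are new.

Sections II and III set up the problem. Sections IV and V treat the two regimes, and Section VI concludes. All proofs are in the Appendix.

## II. System Model

We use the model of [1] with one user, one slot per frame, and an unbounded set of locations.

### A. Locations and mobility

The locations form $\mathbb Z^d$, with $d\in\{1,2\}$. Location $x$ has a type $\sigma_x$, which specifies its Wi-Fi networks and channel statistics. The *map* $\sigma=(\sigma_x)$ is i.i.d. over finitely many types, each of positive probability. The user's position $x_t$ is a simple random walk with $x_0=0$.

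Fading and traffic are driven by an i.i.d. sequence $\zeta_t$. The map, the walk, and this sequence are independent. We extend time to all of $\mathbb Z$. The state $\omega_t=(\sigma_{x_t},\zeta_t)$ is then stationary and reversible.

### B. Transmission and traffic model

In frame $t$, an amount $A_t=A(\omega_t)\in[0,M]$ of traffic arrives, with mean $\lambda$. The operator selects a network and a resource allocation. We represent this choice by a rate-power pair $(r_t,p_t)$ from a nonempty compact set $\mathcal A(\omega_t)\subset[0,M]^2$, measurable in $\omega_t$. The queue satisfies
$$Q_0=0,\qquad Q_{t+1}=[Q_t-r_t]^++A_t .$$

### C. Information prediction model

The decision in frame $t$ may use the information $\mathcal F_t$. This consists of the map, all $(x_k,\zeta_k)$ with $k\le t+W$, and independent private randomness. Here $W\in\{0,1,\dots,\infty\}$. This sliding window contains the block window of size $W$ used in [1].

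The symbols $\mathbb P,\mathbb E$ average over everything, including the map. The symbols $\mathbb P_x^\sigma,\mathbb E_x^\sigma$ fix the map and start the walk at $x$. Positive constants $c,C$ may depend on the model and on fixed auxiliary parameters, but not on $\varepsilon$.

## III. Problem Formulation

Let $\overline P$ and $\overline Q$ be the upper limits of $n^{-1}\sum_{t<n}\mathbb Ep_t$ and $n^{-1}\sum_{t<n}\mathbb EQ_t$. By Little's law, $\overline Q/\lambda$ measures the mean delay. For a price $q\ge0$, put
$$\varphi(q,\omega)=\min_{(r,p)\in\mathcal A(\omega)}(p-qr).$$
Let $r_t^-(q)$ and $r_t^+(q)$ be the smallest and largest minimizing rates in state $\omega_t$, and let $\rho^\pm(q)$ be their means. They are nondecreasing in $q$, and compactness makes $r_t^-$ left-continuous.

We assume that some $q^*>0$ satisfies $\rho^-(q^*)\le\lambda\le\rho^+(q^*)$, and we write $r_t^\pm=r_t^\pm(q^*)$. Define
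$$P^*=q^*\lambda+\mathbb E\varphi(q^*,\omega_0),\qquad D(\varepsilon,W)=\inf\{\overline Q:\overline P\le P^*+\varepsilon\}.$$
The results below show that $P^*$ is the infimum of the power over policies with finite $\overline Q$.

### A. Two regimes

Define the *drain* $X_t=r_t^--A_t$, and put $X_t^\delta=r_t^-(q^*-\delta)-A_t$. Let $m_x$ be the mean drain in a frame spent at a location of type $\sigma_x$. We consider two regimes.

- **Smooth.** We have $\rho^-(q^*)=\lambda$ and $c|\delta|\le|\rho^-(q^*+\delta)-\lambda|\le C|\delta|$ for small $|\delta|$. Moreover, $m_0$ is not constant.
- **Polyhedral.** We have $\rho^-(q^*)<\lambda<\rho^+(q^*)$. Moreover, $m_0>0$ with positive probability.

For example, suppose that a fraction $\pi$ of the locations offers rate $r_0$ at zero power, and that $\pi r_0<\lambda<r_0$. A macrocell offering each rate $r\le r_0$ at power $2^r-1$ gives the smooth regime. An on/off macrocell of rate $r_0$ gives the polyhedral regime.

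### B. Basic estimates

Let $\hat r_t=\min(Q_t,r_t)$ be the traffic actually served. Define the *regret*
$$\Delta_t=p_t-q^*\hat r_t-\varphi(q^*,\omega_t)\ge0 .$$

**Lemma 1.** *If $\overline Q<\infty$, then $\overline P-P^*=\limsup_n n^{-1}\sum_{t<n}\mathbb E\Delta_t$. For every policy, $0<\delta\le q^*$, and $t'\ge t$,*
$$\sum_{k=t}^{t'}\Delta_k\ge\delta\Big(\sum_{k=t}^{t'}X_k^\delta-Q_t\Big).\tag{1}$$

For $d=1$, put $a(n)=n^{3/4}$ and $g(\delta)=\delta^{-3}$. For $d=2$, put $a(n)=\sqrt{n\log(n+1)}$ and $g(\delta)=\delta^{-1}\log(1/\delta)$.

**Lemma 2.** *Let $|f|\le2M$ and $\Sigma_n=\sum_{k=1}^n(f(\omega_k)-\mathbb Ef)$. For every integer $j\ge1$:*

*(a) $\|\Sigma_n\|_j\le C_ja(n)$. If $\operatorname{Var}\mathbb E[f(\omega_0)\mid\sigma_0]\ge c$, then $\mathbb E\Sigma_n^+\ge c'a(n)$.*

*(b) If $\mathbb Ef\le-\delta$ with $0<\delta\le1/2$, then $\|\sup_{n\ge0}\sum_{k=1}^nf(\omega_k)\|_j\le C_jg(\delta)$.*

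For a sequence $f_k$, write $U_t[f]=\sup_{n\ge0}\sum_{k=t-n}^{t-1}f_k$. By reversibility, Lemma 2(b) also bounds $U_t[f]$.

**Lemma 3.** *Let $\bar r_t\in[0,M]$ be a function of $\omega_t$.*

*(a) If $y\ge0$ and $r_t\ge\bar r_t$ whenever $Q_t>y$, then $Q_t\le y+2M+U_t[A-\bar r]$.*

*(b) If $\mathbb E\bar r_t<\lambda$ and $r_t\le\bar r_t$ whenever $Q_t<y$, then $Q_t\ge y-M-U_t[\bar r-A]$ with probability tending to one as $t\to\infty$.*

## IV. Tradeoff in the Smooth Regime

### A. Graded-price algorithm

Fix $\delta_*\le\min(1/2,q^*)$ within the range of the smoothness assumption. For small $\delta_0>0$, put $\delta_j=2^j\delta_0$ and $y_j=2^{-j/2}g(\delta_0)$. Let $J$ be the largest index with $\delta_J\le\delta_*$.

> **Algorithm 1.** If $Q_t\ge y_0$, set $q_t=q^*+\delta_0$. Otherwise set $q_t=q^*-\delta_j$, where $j\le J$ is the largest index with $Q_t<y_j$. Use the minimizer of rate $r_t^-(q_t)$.

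### B. Performance analysis

**Theorem 1.** *In the smooth regime, for all small $\varepsilon$ and all $W\in\{0,1,\dots,\infty\}$,*
$$c\,g(\sqrt\varepsilon)\le D(\varepsilon,W)\le C\,g(\sqrt\varepsilon),$$
*with constants independent of $W$. Algorithm 1, with $\delta_0$ a small multiple of $\sqrt\varepsilon$, attains the upper bound.*

Thus, in this regime, neither the map nor prediction changes the order. On a road, backlog $O(V)$ forces excess power $\Omega(V^{-2/3})$.

## V. Tradeoff in the Polyhedral Regime

Put $\mu=\lambda-\rho^-(q^*)>0$ and $\nu=(\rho^+(q^*)-\lambda)/3>0$.

### A. Map-aware reserve algorithm

Both $r_t^-$ and $r_t^+$ have zero regret unless the queue runs empty. The largest future drain is
$$Y_t=\sup_{n\ge0}\sum_{k=t+1}^{t+n}X_k .$$
The algorithm keeps a reserve against this drain.

> **Algorithm 2.** Compute $z_t=\min\{z\ge0:\mathbb E[(Y_t-z)^+\mid\mathcal F_t]\le\varepsilon/q^*\}$. Use the $q^*$-minimizer of rate $r_t^+$ if $Q_t\ge z_t+2M$, and the one of rate $r_t^-$ otherwise.

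When $W=0$, the reserve is a function $z(x_t)$ of the location, computed from the map.

**Lemma 4.** *Run the second step of Algorithm 2 with any $\mathcal F_t$-measurable reserves $z_t\ge0$ satisfying $\mathbb E(Y_t-z_t)^+\le\varepsilon/q^*$. Then the average regret is at most $\varepsilon$, and for $t\ge1$,*
$$\mathbb EQ_t\le C+\mathbb E\max_{0\le j<t}(z_{t-1-j}-2\nu j).$$

### B. Traps in the map

Let $\Lambda(v)=\log\mathbb Ee^{vm_0}$. For $F\in H^1(\mathbb R^d)$ with $\|F\|_2=1$, define
$$\mathcal E(F)=\frac1{2d}\int|\nabla F|^2,\qquad I_F(a)=\sup_{u\ge0}\Big\{ua-\int\Lambda(uF^2)\Big\},$$
$$\chi=\inf_FI_F(\mathcal E(F)).$$

**Lemma 5.** *We have $0<\chi<\infty$, and $\chi_\kappa:=\inf_FI_F(\mathcal E(F)-\kappa)\to\chi$ as $\kappa\downarrow0$. If $d=1$ and $\gamma_0$ is the positive root of $\Lambda$, then*
$$\chi=2\int_0^{\sqrt{\gamma_0}}\sqrt{-2\Lambda(v^2)}\,dv .$$

The next two lemmas show that a pocket which drains an amount $y$ with probability about $e^{-\gamma y}$ occurs with density about $\exp(-\chi\gamma^{-d/2})$. Write $|x|$ for the maximum norm, $\mathbb B_R=\{x:|x|\le R\}$, $S_n=\sum_{k=1}^nX_k$, and $S_n^\delta=\sum_{k=1}^nX_k^\delta$.

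**Lemma 6.** *Fix $\eta\in(0,1)$. There are $\kappa>0$ and positive functions $\Gamma_R$ of the map, nonincreasing in $R\ge1$, with the following properties. The variable $H_R=(1-\eta)\chi\Gamma_R^{-d/2}$ satisfies*
$$\mathbb P(H_R>h)\le CR^de^{-h}\qquad(h\ge0).\tag{2}$$
*For $y\ge0$, $n\ge1$, and $|x|+n\le R$,*
$$\mathbb E_x^\sigma(S_n-y)^+\le CR^2e^{-\Gamma_R(y+\kappa n/2)}.\tag{3}$$

**Lemma 7.** *Fix $\eta\in(0,1)$. There are $K$ and $\delta\in(0,q^*)$, with $\mathbb EX_0^\delta\ge-(1+\eta)\mu$, such that the following holds for all small $\gamma>0$. There is a translation-covariant event "$x$ is a $\gamma$-trap", determined by the types within distance $K\gamma^{-1/2}$ of $x$. Its probability is at least $\exp(-(1+\eta)\chi\gamma^{-d/2})$. On this event, for all $y>0$,*
$$\mathbb P_x^\sigma\big(S_n^\delta\ge y\text{ for some }n\le C(y+1/\gamma)\big)\ge\tfrac12e^{-\gamma(y+M)}.\tag{4}$$

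### C. Performance analysis

Define
$$b=\ell\Big(\frac{d\log\ell}{\chi}\Big)^{2/d},\qquad w^*=\Big(1+\frac1d\Big)^{2/d}.$$

**Theorem 2.** *In the polyhedral regime, let $\varepsilon\to0$ and $\mu W/b\to w\in[0,\infty]$. Then*
$$D(\varepsilon,W)=\begin{cases}(1-w+o(1))\,b,&0\le w<1,\\[2pt] \ell^{\,1+d-dw^{d/2}+o(1)},&1\le w\le w^*,\\[2pt] O(1),&w>w^*.\end{cases}$$
*For finite $w$, Algorithm 2 attains these bounds.*

The three cases have a simple interpretation. With probability above $\varepsilon$, the user can walk straight to any of about $\ell^d$ nearby locations. The strongest trap among them typically calls for a reserve $b$, and each predicted frame replaces $\mu$ units of that reserve. At $w=1$, typical neighborhoods need no substantial reserve. However, a fraction of about $\ell^{d-dw^{d/2}}$ of the neighborhoods still needs a reserve $\ell^{1+o(1)}$. These rare neighborhoods dominate the mean backlog until $w=w^*$.

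### D. Comparison with ENSRA, P-ENSRA, and GP-ENSRA

A *threshold policy* has deterministic levels $y_-\le y_+$, with $y_+\ge0$, such that $r_t\le r_t^-$ whenever $Q_t<y_-$ and $r_t\ge r_t^+$ whenever $Q_t>y_+$. Its *tolerance* is $y_+-y_-$. It may use any information in all other respects.

In our setting, ENSRA minimizes $Vp_t-Q_tr_t$. P-ENSRA minimizes
$$\sum_t\big[Vp_t+Q_t(A_t+\theta-r_t)\big]\tag{5}$$
over each block of $W$ frames, where $\theta\ge0$. GP-ENSRA minimizes (5) one frame at a time, in repeated forward sweeps.

**Lemma 8.** *ENSRA is a threshold policy with $y_\pm=Vq^*$. P-ENSRA and GP-ENSRA are threshold policies with $y_\pm=Vq^*\pm W(M+\theta)$.*

Define
$$\tilde b=\frac d{d+2}\Big(\frac2{(d+2)\chi}\Big)^{2/d}\ell^{1+2/d}.$$

**Theorem 3.** *In the polyhedral regime, threshold policies with tolerance $o(\tilde b)$ and $\overline P\le P^*+\varepsilon$ have $\overline Q\ge(1-o(1))\tilde b$. A constant reserve, using neither the map nor prediction, attains $\overline Q\le(1+o(1))\tilde b$ under the same power constraint.*

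The lower bound therefore holds for all three algorithms of [1], for any choice of $V$, provided that $\theta$ is bounded and $W=o(\ell^{1+2/d})$.

## VI. Conclusion

For one user on a randomly covered lattice, we obtained the optimal backlog order in the smooth regime and the three phases of the prediction tradeoff in the polyhedral regime. These results concern an unbounded region and average over maps. On a fixed finite set of locations, finite-state theory applies as $\varepsilon\to0$. Theorem 3 covers threshold policies, rather than every policy that starts without the map, since a recurrent walk may let the operator learn it. Users who compete for subchannels, and efficient computation of the reserves, remain to be studied.

## Appendix

### A. Proof of Lemma 1

Since $Q_{n+k}\ge Q_n-kM$ and $Q_n\le nM$, we have $\sum_{k=0}^nQ_{n+k}\ge Q_n^2/(2M)$. Hence $\overline Q<\infty$ implies $\mathbb EQ_n=O(\sqrt n)$. The first claim follows from $\sum_{t<n}\hat r_t=\sum_{t<n}A_t-Q_n$.

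For the second claim, the definition of $\varphi$ gives
$$p_k-(q^*-\delta)\hat r_k\ge\varphi(q^*-\delta,\omega_k)\ge\varphi(q^*,\omega_k)+\delta r_k^-(q^*-\delta).$$
Thus $\Delta_k\ge\delta(r_k^-(q^*-\delta)-\hat r_k)$. Sum this inequality and use $\sum_{k=t}^{t'}\hat r_k\le Q_t+\sum_{k=t}^{t'}A_k$. ∎

### B. Proof of Lemma 2

(a) Let $\bar f_x$ be the mean of $f$ at type $\sigma_x$, and let $L_n(x)$ count the visits to $x$ in frames $1,\dots,n$. Then
$$\Sigma_n=\sum_{k=1}^n(f(\omega_k)-\bar f_{x_k})+\sum_xL_n(x)(\bar f_x-\mathbb Ef).$$
Given the map and the walk, the first sum has independent, centered, bounded terms, so its norm is at most $C_j\sqrt n$. Given the walk, the second sum is sub-Gaussian with variance proxy $CN_n$, where $N_n=\sum_xL_n(x)^2$.

Let $L$ count the visits to $0$ in frames $0,\dots,n-1$. The Markov property gives $\|N_n\|_j\le2n\|L\|_j$ and $\mathbb EL^j\le j!(\mathbb EL)^j$. Since $\mathbb P(x_{2k}=0)\asymp k^{-d/2}$, both $n\mathbb EL$ and $\mathbb EN_n$ have order $a(n)^2$. This proves the moment bound.

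Also $\mathbb E\Sigma_n^2\ge\operatorname{Var}(\bar f_0)\mathbb EN_n$. Hölder's inequality gives $2\mathbb E\Sigma_n^+=\mathbb E|\Sigma_n|\ge(\mathbb E\Sigma_n^2)^{3/2}(\mathbb E\Sigma_n^4)^{-1/2}$, which proves the lower bound.

(b) We may assume $j\ge3$. Let $N$ be a power of two. Every initial segment of $\{1,\dots,N\}$ is a disjoint union of dyadic blocks, with at most one of each length. Since $a(n)/\sqrt n$ is nondecreasing,
$$\Big\|\max_{n\le N}|\Sigma_n|\Big\|_j\le C_j\sum_{2^i\le N}(N/2^i)^{1/j}a(2^i)\le C_ja(N).$$
Choose $g(\delta)/\delta\le N<2g(\delta)/\delta$. Then $T_i=\max_{n\le2^iN}|\Sigma_n|$ satisfies $\|T_i\|_j\le C_j2^{3i/4}g(\delta)$. The supremum in (b) is at most
$$T_0+\sum_{i\ge1}(T_i-2^{i-1}g(\delta))^+ .$$
Using $(T-y)^+\le T^5/y^4$, the $i$th summand has norm at most $C_j2^{-i/4}g(\delta)$. ∎

### C. Proof of Lemma 3

(a) For $t\ge1$, let $u<t$ be the last frame with $Q_u\le y+M$. Then $Q_{u+1}\le y+2M$, and $Q_{k+1}\le Q_k+A_k-\bar r_k$ for $u<k<t$.

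(b) If there is a last frame $u<t$ with $Q_u\ge y$, then $Q_{u+1}\ge y-M$, and $Q_{k+1}\ge Q_k+A_k-\bar r_k$ for $u<k<t$. This gives the bound. If there is no such frame, then $Q_t\ge\sum_{k<t}(A_k-\bar r_k)$, which tends to infinity in probability by Lemma 2(a). ∎

### D. Proof of Theorem 1

**Part A: Lower bound.** Take $\delta=\sqrt\varepsilon$. Then $\mathbb EX_0^\delta\ge-C\delta$. By left-continuity, the mean of $X_0^\delta$ at each type tends to the mean drain of that type. Hence the lower bound of Lemma 2(a) applies uniformly for small $\delta$.

Apply (1) to $n$ frames, use $\Delta_k\ge0$, take expectations, and average over $t$. This gives
$$n\varepsilon\ge\delta\big(ca(n)-C\delta n-\overline Q\big).$$
Thus $\overline Q\ge ca(n)-C\delta n$. Choose $n=\lfloor c'g(\delta)/\delta\rfloor$ with $c'$ small.

**Part B: Upper bound.** Lemmas 3(a) and 2(b) give $\overline Q\le Cg(\delta_0)$. Note that $g(\delta_j)\le2^{-j}g(\delta_0)$, and that $y_{J+1}\to\infty$ as $\delta_0\to0$. Apply Lemma 3(b) with $y=y_j$ and $\bar r_t=r_t^-(q^*-\delta_j)$. Lemma 2(b) and Markov's inequality give
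$$\limsup_t\mathbb P(Q_t<y_{j+1})\le C\big(g(\delta_j)/y_j\big)^6\le C2^{-3j},\qquad0\le j\le J .$$

Because the action is a minimizer at price $q_t$,
$$\Delta_t\le(q_t-q^*)(r_t^-(q_t)-r_t^-)+q^*M\mathbf 1_{\{Q_t<M\}}.$$
For fixed $q$, the quantity $(q-q^*)(r_t^-(q)-r_t^-)$ is nonnegative with mean at most $C(q-q^*)^2$. There are finitely many types, so the same bound holds given the type. The pair $(q_t,\sigma_{x_t})$ is independent of $\zeta_t$. Therefore
$$\limsup_t\mathbb E\Delta_t\le C\sum_{j=0}^J\delta_j^22^{-3j}+C2^{-3J}\le C\delta_0^2 .$$
Lemma 1 completes the proof. ∎

### E. Proof of Lemma 4

The regret is $q^*(r_t-\hat r_t)$. Call a frame *high* if $Q_t\ge z_t+2M$, and *low* otherwise. High frames have no unused service.

Consider a run of low frames following a high frame $t$, so that $Q_{t+1}\ge z_t+M$. If frame $k$ of the run has unused service, then $Q_{k+1}=A_k\le M$. The unused service in frames $t+1,\dots,k$ is then
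$$Q_{k+1}-Q_{t+1}+\sum_{i=t+1}^kX_i\le Y_t-z_t .$$
The initial low run contributes at most $M+Y_{-1}$, which has finite mean. Summing over runs proves the regret bound.

Now let $u=t-1-j$ be the last low frame before $t$. It exists because frame $0$ is low. Then
$$Q_t\le z_u+3M+\sum_{k=u+1}^{t-1}(A_k-r_k^+)\le z_u-2\nu j+3M+U_t[A-r^++2\nu].$$
The last term has bounded mean by Lemma 2(b). ∎

### F. Proof of Lemma 5

Hoeffding's lemma gives $\Lambda(v)\le-\mu v+M^2v^2/2$. The Gagliardo–Nirenberg inequality gives $\int F^4\le C\mathcal E(F)^{d/2}$. Hence
$$I_F(a)\ge c(a+\mu)^2\mathcal E(F)^{-d/2}\qquad(a\ge-\mu).\tag{6}$$
Taking $a=\mathcal E(F)$ shows $\chi>0$. Let $m_{\max}>0$ be the largest mean drain. Since $\Lambda(v)\ge vm_{\max}-C$, any compactly supported $F$ with $\mathcal E(F)<m_{\max}$ shows $\chi<\infty$.

The dilation $F_k(\xi)=k^{-d/2}F(\xi/k)$ satisfies
$$\mathcal E(F_k)=k^{-2}\mathcal E(F),\qquad I_{F_k}=k^dI_F .\tag{7}$$
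If $\mathcal E(F)\ge\sqrt\kappa$, taking $k^{-2}=1-\sqrt\kappa$ gives $I_F(\mathcal E(F)-\kappa)\ge(1-\sqrt\kappa)^{d/2}\chi$. If $\mathcal E(F)<\sqrt\kappa$ and $\kappa<\mu/2$, then (6) gives the lower bound $c\kappa^{-d/4}$. Since $\chi_\kappa\le\chi$, convergence follows.

Now let $d=1$. For any $F$, choose $u$ so that $G=\sqrt uF$ has $\max G^2=\gamma_0$. Then $\Lambda(G^2)\le0$, and
$$\int\big(\tfrac12G'^2-\Lambda(G^2)\big)\ge\int|G'|\sqrt{-2\Lambda(G^2)}\ge2\int_0^{\sqrt{\gamma_0}}\sqrt{-2\Lambda(v^2)}\,dv .$$
Equality holds for the solution of $G''=-2\Lambda'(G^2)G$ with $G(0)=\sqrt{\gamma_0}$ and $G'(0)=0$. Indeed, this solution satisfies $G'^2=-2\Lambda(G^2)$, is even, and decreases exponentially on $[0,\infty)$. Integration by parts gives $\frac12\int G'^2=\int\Lambda'(G^2)G^2$. So $u=1$ maximizes the concave function $\frac u2\int G'^2-\int\Lambda(uG^2)$, and $F=G/\|G\|_2$ attains the bound. ∎

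### G. Proof of Lemma 6

Let $\Pi$ be the transition matrix of the walk, and put
$$\mathcal D(f)=\langle f,(I-\Pi)f\rangle=\frac1{2d}\sum_{\text{edges }xy}(f(x)-f(y))^2 .$$
Choose $\kappa$ with $\chi_{5\kappa}>(1-\eta)\chi$. For a small constant $\gamma_1\le\kappa/M^2$, let $\Gamma_R$ be the largest $\gamma\le\gamma_1$ such that
$$\gamma\sum_x(m_x+\kappa)f(x)^2\le\mathcal D(f)\quad\text{for all }f\text{ supported in }\mathbb B_R .\tag{8}$$
It is positive because $\mathcal D$ is positive definite on a finite box.

**Part A: Proof of (3).** Put $\gamma=\Gamma_R$. Let $\psi_x$ be the mean of $e^{\gamma X_0}$ at type $\sigma_x$, and regard $\psi$ as a diagonal matrix. Hoeffding's lemma gives $\psi_x\le e^{\gamma(m_x+\kappa/2)}$. By (8),
$$\langle f,\Pi f\rangle\le\sum_x(1-\gamma(m_x+\kappa))f(x)^2\le e^{-\kappa\gamma/2}\sum_xf(x)^2/\psi_x .$$
The matrix $\psi^{1/2}\Pi\psi^{1/2}$ on $\mathbb B_R$ is symmetric with nonnegative entries. Its norm is therefore at most $e^{-\kappa\gamma/2}$. The walk from $x$ stays in $\mathbb B_R$ for $n$ steps, so
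$$\mathbb E_x^\sigma e^{\gamma S_n}=((\Pi\psi)^n\mathbf 1)(x)\le C|\mathbb B_R|^{1/2}e^{-\kappa\gamma n/2}.$$
Finally, use $(S_n-y)^+\le Mn\,e^{\gamma(S_n-y)}$.

**Part B: Proof of (2).** Fix $\gamma\le\gamma_1$ and put $s=\gamma^{-1/2}$. Suppose that some $f$ violates (8).

*Localization.* Let $\vartheta$ be a product of tent functions supported in $\mathbb B_{Ks}$, with $\sum_x\vartheta(x)^2=1$. Put $f_y=\vartheta(\cdot-y)f$ for $y\in\mathbb Z^d$. Then $\sum_yf_y^2=f^2$, and
$$\sum_y\mathcal D(f_y)-\mathcal D(f)=\frac12\sum_{x,x'}\Pi(x,x')f(x)f(x')\,\|\vartheta-\vartheta(\cdot+x'-x)\|_2^2\le\frac{C\|f\|_2^2}{(Ks)^2}.$$
Fix $K$ so that the right side is at most $\kappa\gamma\|f\|_2^2$. Then one of at most $CR^ds^d$ translates of $\mathbb B_{Ks}$ supports a unit vector, again called $f$, with
$$\gamma\sum_x(m_x+2\kappa)f(x)^2>\mathcal D(f).$$
It suffices to bound the probability of this event for the box centered at $0$.

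*Interpolation.* Let $\bar f$ be the piecewise linear interpolation of $f$. For $d=2$, cut each unit square along a diagonal. Then $\int|\nabla\bar f|^2=2d\,\mathcal D(f)$ and $\|\bar f-f(\lfloor\cdot\rfloor)\|_2^2\le C\mathcal D(f)\le C\gamma$.

Let $F$ be $\bar f(s\,\cdot)$ normalized in $L^2$, and put $m^{(s)}(\xi)=m_{\lfloor s\xi\rfloor}$. Then
$$\mathcal E(F)=\mathcal D(f)/\gamma+O(\sqrt\gamma),\qquad\int m^{(s)}F^2=\sum_xm_xf(x)^2+O(\sqrt\gamma).$$
For small $\gamma_1$, this gives $\int m^{(s)}F^2\ge\mathcal E(F)-3\kappa$, and in particular $\mathcal E(F)\le M+3\kappa$.

*A finite net.* The unit vectors supported in $[-K-1,K+1]^d$ with $\mathcal E\le M+3\kappa$ form a relatively compact subset of $L^2$. Partition it into finitely many sets of small diameter. In each, choose an element $F_i$ whose energy is within $\kappa$ of the infimum on that set. For some $i$, we then have $\|F^2-F_i^2\|_1\le\kappa/M$ and $\mathcal E(F_i)\le\mathcal E(F)+\kappa$. Consequently,
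$$\int m^{(s)}F_i^2\ge\mathcal E(F_i)-5\kappa .\tag{9}$$

Let $\alpha_x$ be the average of $F_i^2$ over the cell $(x+[0,1)^d)/s$. Independence and Jensen's inequality give
$$\log\mathbb E\exp\Big(us^d\int m^{(s)}F_i^2\Big)=\sum_x\Lambda(u\alpha_x)\le s^d\int\Lambda(uF_i^2).\tag{10}$$
By Chernoff's bound, (9) has probability at most $e^{-\chi_{5\kappa}s^d}$. The net does not depend on $s$, so
$$\mathbb P(\Gamma_R<\gamma)\le CR^ds^de^{-\chi_{5\kappa}s^d}\le CR^de^{-(1-\eta)\chi s^d}.$$
This is (2) for large $h$. Enlarging $C$ covers the remaining $h$. ∎

### H. Proof of Lemma 7

Keep the notation of Appendix G. Dilate a near-minimizer of the problem defining $\chi$ slightly, using (7). This gives $F$ and a new constant $\kappa>0$ with
$$I_F(\mathcal E(F)+5\kappa)\le(1+\eta/2)\chi .$$
The function $\Lambda$ is Lipschitz, and the cell averages of $F^2$ converge in $L^1$. Hence $s^{-d}\sum_x\Lambda(u\alpha_x)\to\int\Lambda(uF^2)$ for every real $u$.

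The Gärtner–Ellis theorem [17, Thm. 2.3.6] states that, when the limiting scaled cumulant generating function is finite and differentiable on $\mathbb R$, a large deviation principle holds with its Legendre transform as rate function. It applies here, by the equality in (10), and gives
$$\mathbb P\Big(\int m^{(s)}F^2>\mathcal E(F)+4\kappa\Big)\ge e^{-((1+\eta/2)\chi+o(1))s^d}.\tag{11}$$

Approximate $F$ in $H^1$ by a smooth, compactly supported unit vector $G$. Choose $K$ so that $f(x)=s^{-d/2}G(x/s)$ is supported in $B=\mathbb B_{Ks/2}$. If $G$ is close enough to $F$ and $s$ is large, the event in (11) implies
$$\gamma\sum_x(m_x-2\kappa)f(x)^2\ge\mathcal D(f).$$

Choose $\delta$ so small that the mean of $X_0^\delta$ at each type is within $\min(\kappa,\eta\mu)$ of the mean drain. Let $\psi_x(\gamma)$ now be the mean of $e^{\gamma X_0^\delta}$ at type $\sigma_x$. By Jensen's inequality, $1-1/\psi_x(\gamma)\ge\gamma(m_x-2\kappa)$ for small $\gamma$. Thus $\langle f,\Pi f\rangle\ge\sum_xf(x)^2/\psi_x(\gamma)$.

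It follows that $\Pi\psi(\gamma)$, restricted to $B$, has Perron eigenvalue at least one. At parameter zero this eigenvalue is below one. So it equals one at some $\gamma'\in(0,\gamma]$. Let $v$ be the corresponding positive eigenvector, extended by zero, and let $x$ maximize $v$.

Under $\mathbb P_x^\sigma$, the process $e^{\gamma'S_n^\delta}v(x_n)$, killed on leaving $B$, is a martingale. Stop it when $S_n^\delta$ first reaches $y$. The stopped process is bounded by $e^{\gamma(y+M)}v(x)$, and the walk leaves $B$ almost surely. Optional stopping, together with $B\subset x+\mathbb B_{Ks}$, gives
$$\mathbb P_x^\sigma\big(S^\delta\text{ reaches }y\text{ before the walk leaves }x+\mathbb B_{Ks}\big)\ge e^{-\gamma(y+M)}\quad\text{for all }y>0 .\tag{12}$$

Define a $\gamma$-trap to be any location satisfying (12). We have shown that $B$ contains a trap on the event in (11). Dividing that probability by $|B|$ gives the required lower bound for a fixed location.

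Finally, the exit time from $x+\mathbb B_{Ks}$ exceeds $n$ with probability at most $2e^{-c\gamma n}$. Taking $n=C(y+1/\gamma)$ turns (12) into (4). ∎

### I. Proof of Theorem 2

Since $D$ is nonincreasing in $W$, we may assume $w<\infty$.

**Part A: Upper bound.** Fix a small $\eta>0$. Put
$$U'_u=\sup_{n\ge0}\sum_{k=u+1}^{u+n}(X_k+(1-\eta)\mu).$$
Its moments are bounded by Lemma 2(b). Consider the $\mathcal F_u$-measurable reserve
$$z'=\max\Big\{\max_{0\le n\le W}\sum_{k=u+1}^{u+n}X_k,\ \ z(x_{u+W})+\sum_{k=u+1}^{u+W}X_k\Big\}.$$
It satisfies $(Y_u-z')^+\le(Y_{u+W}-z(x_{u+W}))^+$. By the Markov property, it is feasible in the minimum defining $z_u$. Therefore
$$z_u\le U'_u+\big(z(x_{u+W})-(1-\eta)\mu W\big)^+ .$$

We have $\sum_{j\ge0}\mathbb E(U'_0-\nu j)^+\le C$. The walk moves at most $j$ steps in $j$ frames, and the map seen from any $x_t$ has the original law. So Lemma 4 gives
$$\overline Q\le C+\mathbb E\big(Z-(1-\eta)\mu W\big)^+,\qquad Z=\sup_x(z(x)-\nu|x|).\tag{13}$$

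To bound $z(x)$, sum (3) over $n$, with $R=|x|+n$. This shows that $z(x)\le y$ whenever $y\ge0$ and
$$y+\kappa n/2\ge(\ell+4\log R+C)/\Gamma_R\quad\text{for all }n\ge1 .$$
Consequently,
$$Z\le\sup_{R\ge1}\Big[\frac{\ell+4\log R+C}{\Gamma_R}-cR\Big]^+ .$$

Let $R_0=\lceil\ell^{1+\eta}\rceil$. For small $\varepsilon$, the terms with $R\le R_0$ are at most $Z_0=(1+\eta)\ell/\Gamma_{R_0}$. The remaining terms are at most
$$\sum_{R\ge1}\big[CR^{1/(1+\eta)}H_R^{2/d}-cR\big]^+ .$$
This sum does not depend on $\varepsilon$. It has finite mean by (2), because its $R$th term vanishes unless $H_R$ exceeds a constant times a positive power of $R$.

Apply (2) to $Z_0$ and put $w_\varepsilon=(1-\eta)\mu W/b$. Then (13) becomes
$$\overline Q\le C+b\int_{w_\varepsilon}^\infty\min\big\{1,\;C\ell^{\,d(1+\eta)-d(1-2\eta)v^{d/2}}\big\}\,dv .$$
For $w<1$, the integral is at most $1-w+O(\eta)+o(1)$. For $w\ge1$, it is at most $\ell^{d-dw^{d/2}+O(\eta)+o(1)}$. Since $b=\ell^{1+o(1)}$ and $\eta$ is arbitrary, all three upper bounds follow. Lemmas 1 and 4 give $\overline P\le P^*+\varepsilon$.

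**Part B: Lower bound.** Consider a policy with $\overline P\le P^*+\varepsilon$ and $\overline Q<\infty$. Fix $v>w$ and a small $\eta$, and take $\delta$ from Lemma 7. Put
$$w'=(1+\eta)w+\eta,\qquad y=(v-w'-\eta)b>0,\qquad\gamma=\frac{(1-\eta)\ell}{vb},\qquad R=\Big\lfloor\frac\ell{\log\ell}\Big\rfloor .$$
A given location is a $\gamma$-trap with probability at least $\ell^{-d\alpha}$, where $\alpha=(1+\eta)(v/(1-\eta))^{d/2}$.

Let $E_t\in\mathcal F_t$ be the event that some trap lies within $R$ steps of $x_{t+W}$ and that $\sum_{k=t}^{t+W}X_k^\delta\ge-w'b$. Within $R$ steps there are $\ell^{d-o(1)}$ locations whose trap events depend on disjoint boxes. By Lemma 2(a), the condition on the sum fails with probability $O(\ell^{-j})$ for every fixed $j$. Thus, uniformly in $t$,
$$\mathbb P(E_t)\ge1-\exp\big(-\ell^{d-d\alpha-o(1)}\big)-O(\ell^{-j}).\tag{14}$$

Condition on $\mathcal F_t$, on the event $E_t\cap\{Q_t\le y\}$. The steps after frame $t+W$ are independent of this information. The user follows a shortest path to a trap and then drains $vb$ with probability at least
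$$(2d)^{-R}\cdot\tfrac12e^{-\gamma(vb+M)}\ge e^{-(1-\eta/2)\ell},$$
by (4). All of this ends by frame $t+n$, where $n=O(b)$ is deterministic. By (1), the regret incurred is at least $\delta(\eta b-MR)\ge\delta$. Hence
$$\delta e^{-(1-\eta/2)\ell}\,\mathbb P(E_t,\,Q_t\le y)\le\sum_{k=t}^{t+n}\mathbb E\Delta_k .$$
Averaging over $t$ and using Lemma 1, we obtain
$$\overline Q\ge y\big(\mathbb P(E_0)-Cb\,e^{-\eta\ell/2}\big).$$

If $w<1$, take $v\in(w,1)$ and $\eta$ so small that $\alpha<1$. Then (14) tends to one. Letting $\eta\downarrow0$ and $v\uparrow1$ gives $\overline Q\ge(1-w-o(1))b$.

If $w\ge1$, then $\alpha>1$, and (14) gives $\overline Q\ge\ell^{1+d-d\alpha-o(1)}$. Let $\eta\downarrow0$ and $v\downarrow w$. ∎

### J. Proof of Lemma 8

Replace $(r_t,p_t)$ by $(r,p)$ while fixing the other actions. Each later queue changes by at most $|r-r_t|$. The later terms of (5) therefore change by at most $W(M+\theta)|r-r_t|$ in total. An action that is optimal given the others satisfies
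$$Vp_t-Q_tr_t\le Vp-Q_tr+W(M+\theta)|r-r_t| .$$
If $(r,p)$ is a $q^*$-minimizer, then $p_t-p\ge q^*(r_t-r)$, and so
$$(Vq^*-Q_t)(r_t-r)\le W(M+\theta)|r-r_t| .$$
Taking $r=r_t^+$ and $r=r_t^-$ gives the two threshold conditions for P-ENSRA.

For GP-ENSRA, apply this argument to the last update of frame $t$. All earlier frames are final by then, so $Q_t$ is the realized queue. For ENSRA there are no later terms. ∎

### K. Proof of Theorem 3

**Part A: Lower bound.** Lemmas 3(b) and 2(b) give $\overline Q\ge y_--C$. It is therefore enough to prove $y_+\ge(1-o(1))\tilde b$, and we may assume $y_+\le2\tilde b$. Lemma 3(a) gives
$$Q_t\le y_++2M+U_t[A-r^+],$$
so $\overline Q<\infty$. Fix $\eta$, take $\delta$ from Lemma 7, and choose $\gamma$ with $(1+\eta)\chi\gamma^{-d/2}=2\ell/(d+2)$. Put $s=\gamma^{-1/2}$.

We claim that, conditional on $x_t$ being a trap, $U_t[A-r^+]\le C/\gamma$ with probability at least $1/2$. To see this, resample the types in $x_t+\mathbb B_{Ks}$ independently. Let $U'$ be $U_t[A-r^++\nu]$ computed on the resampled map. Let $L_n$ count the frames among $t-n,\dots,t-1$ spent in that box. Then
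$$U_t[A-r^+]\le U'+\sup_{n\ge0}(2ML_n-\nu n).$$
The right side is independent of the trap event, and $\mathbb EU'\le C$.

Projecting the walk on one coordinate gives $\mathbb EL_n\le Cs\sqrt n$. Markov's inequality on the ranges $[2^iN,2^{i+1}N]$ then yields
$$\mathbb P(2ML_n>\nu n\text{ for some }n\ge N)\le Cs/\sqrt N .$$
Taking $N$ to be a large multiple of $s^2=1/\gamma$ proves the claim.

Apply (4) from frame $t$, with $y=y_++3M+C/\gamma+1$. Given the map and $x_t$, the future drain is independent of the past. If the drain reaches $y$, then (1) forces regret at least $\delta$, whatever the policy predicts. Thus, for some $n=O(\tilde b)$,
$$\sum_{k=t}^{t+n}\mathbb E\Delta_k\ge\frac\delta4\exp\Big(-\frac{2\ell}{d+2}-\gamma(y+M)\Big).$$
Averaging over $t$ gives $\gamma y_+\ge d\ell/(d+2)-O(\log\ell)$. This says that $y_+\ge((1+\eta)^{-2/d}-o(1))\tilde b$. Let $\eta\downarrow0$.

**Part B: Upper bound.** Fix $\eta$ in Lemma 6, and define
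$$\Psi(y)=\min_{h>0}\Big\{h+y\Big(\frac{(1-\eta)\chi}h\Big)^{2/d}\Big\}=\ell\Big(\frac{(1-\eta)^{2/d}y}{\tilde b}\Big)^{d/(d+2)} .$$
Then $\Gamma_ny\ge\Psi(y)-H_n$. For a constant reserve $z$, put $\Psi_n=\Psi(z+\kappa n/2)$. Using (3), the bound $S_n\le Mn$, and then (2), we get
$$\mathbb E(S_n-z)^+\le Cn^2\,\mathbb E\min\{1,e^{H_n-\Psi_n}\}\le Cn^4(1+\Psi_n)e^{-\Psi_n}.$$

Take $z=(1+\eta)(1-\eta)^{-2/d}\tilde b$. Summing over $n$ gives
$$\mathbb E(Y_0-z)^+\le\ell^C\exp\big(-(1+\eta)^{d/(d+2)}\ell\big)\le\varepsilon/q^*$$
for small $\varepsilon$. By Lemmas 4 and 1, this constant reserve has $\overline Q\le z+C$ and $\overline P\le P^*+\varepsilon$. It is a threshold policy of tolerance zero. Letting $\eta\downarrow0$ completes the proof. ∎
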